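\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\card}{Card}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\eps}{\epsilon}
\newcommand{\ks}{\kappa^{*}}
\newcommand{\HH}{\mathcal H}

\begin{document}

\title{The number of players needed for an approximate equilibrium\\ in pure Hotelling games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a pure Hotelling game, $n$ players choose locations on a network and every consumer goes to the nearest one. For a positive Lipschitz density of consumers, Fournier showed that a pure multiplicative $\eps$-equilibrium exists once $n$ exceeds a bound of order $1/\eps$. We determine the true threshold. If the density is positive, Lipschitz and non-constant, and is $C^1$ on the edges that end at a leaf, the threshold is asymptotic to $c/\eps$ as $\eps\to0$, and we give a formula for the constant $c>0$. The formula contains an integral of the slope of the density, a boundary term at the leaves and, on some networks, an arithmetic condition on the masses of the edges. Without the $C^1$ assumption the lower bound still holds, and an explicit upper bound matches it asymptotically within a factor $2$.
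\end{abstract}

\section{Introduction}

\subsection{Exact and approximate equilibria with many players}

When prices are fixed, the model of Hotelling \cite{hotelling} becomes a game of location only: each seller picks a point and serves the consumers for whom he is the nearest seller. With uniformly distributed consumers on a network, this game has a pure equilibrium as soon as there are enough sellers. An arbitrarily small slope in the density can destroy all these equilibria. One therefore looks for multiplicative $\eps$-equilibria, in which no seller can multiply his clientele by more than $1+\eps$.

Fournier \cite{fournier} proved that they exist for every positive Lipschitz density $f$, provided that the number of players is at least some $N(\eps)=O(1/\eps)$. His theorem does not say whether so many players are needed. We show that the order $1/\eps$ is necessary for \emph{every} non-constant density in this class. If $f$ is also $C^1$ on the edges that end at a leaf, we find the exact asymptotics $c(G,f)/\eps$ of the threshold, on every network $G$. On a network without leaves the extra assumption is void, and the constant is
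\begin{equation}\label{eq:leafless}
c(G,f)=\frac12\int_G\max\Big\{\frac{\ks f}{2},\frac{|f'|}{f}\Big\}\,dx,
\qquad\text{where }\ \ks=\esssup\frac{|f'|}{f^2}.
\end{equation}

Leaves bring two further effects. If the density rises steeply towards a leaf, the players are forced into pairs along the whole rise. If the rise covers an entire edge, the chain of pairs has to fit exactly between the two ends of that edge. With several such edges, the constant depends on arithmetic relations between their masses, and it can be discontinuous in the lengths of the edges.

Subsection \ref{sub:lit} reviews earlier work and section \ref{se:model} sets up the game. The results are stated in section \ref{se:result}, illustrated in section \ref{se:examples} and proved in section \ref{se:proof}.

\subsection{Literature}\label{sub:lit}

We begin with uniform densities. Eaton and Lipsey \cite{eaton} solved the game on the segment. On a network, existence of a pure equilibrium for large $n$ was stated by P\'alv\"olgyi \cite{palvolgyi} and proved in full by Fournier and Scarsini \cite{fs}. Their equilibria have groups of players at the vertices, pairs near the leaves, and single players with an adjustable spacing in between. Our two constructions borrow this layout, and our Lemma \ref{le:vertex} is an approximate form of the vertex property of \cite{fs}.

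For non-uniform densities on the segment, Eaton and Lipsey \cite{eaton} found that there is no equilibrium when the number of firms exceeds twice the number of modes. Fournier \cite[Proposition 5]{fournier} gave a full proof of non-existence for increasing affine densities and $n\ge3$. Two obstructions are at work there: a single player gains by moving uphill, and two adjacent pairs share unequally the consumers between them. Our lower bound starts from quantitative versions of both. The result closest to ours is \cite[Theorem 2]{fournier}, described above, which is obtained by replacing $f$ with a step function. We work with $f$ itself. We know of no later improvement of that theorem.

Other work concerns different notions or different distributions. Bhaskar and Pyne \cite{bp} study additive errors on the segment, for a unit mass of consumers and players at distinct points. They show that the error $1/(n+1)$ is always achievable and that, in the worst case, one cannot do better than $1/(n+3)$. Such errors are comparable to the payoffs themselves, whereas our relative errors tend to zero. Osborne and Pitchik \cite{op} study mixed equilibria. N\'u\~nez and Scarsini \cite{ns} and Frongillo, Hsu, Monroe and Thilagar \cite{fhmt} treat large games in which the available locations, respectively the consumers' positions, form a finite set.

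\section{The game $\HH(n,G,f)$}\label{se:model}

The model is that of \cite{fournier}.

\subsection{The network $G$}

Take a finite connected graph $(V,E)$, loops and parallel edges being allowed, and identify each edge $e$ with a real interval $[0,\lambda_e]$, $\lambda_e>0$. Gluing these intervals at the vertices gives the network $G$, which carries the shortest-path distance and the Lebesgue measure $dx$. A \emph{leaf} is a vertex of degree $1$. Vertices of degree $2$ have no effect on the game, so unless otherwise stated there are none. The exception is the circle, which is one loop on one vertex. An \emph{interval} is a sub-arc of an edge; on the circle it may pass through the vertex.

Consumers are distributed according to $d\mu=f\,dx$. We call $\mu(A)$ the \emph{mass} of $A$, and write $L=\mu(G)$. The \emph{mass distance} between two points of an edge is the mass of the interval between them.

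\subsection{The normal form of the game $\HH(n,G,f)$}

Each of $n$ players chooses a point of $G$. Given a profile $\boldsymbol x=(x_1,\dots,x_n)$, the chosen points are called \emph{locations}. Each consumer is divided equally among the locations nearest to him, and the share of a location is divided equally among the players who occupy it. The payoff $p_i(\boldsymbol x)$ is the mass received by player $i$. The set of consumers attracted by a location is its \emph{cell}. A player who is alone at his location is \emph{single}, and a location with exactly two players is a \emph{pair}.

A \emph{gap} is an interval $[a,b]$ whose ends are locations and whose interior contains no location. Its midpoint cuts it into two \emph{halves}. A \emph{hinterland} is the interval between a leaf and the nearest location on its edge. The halves and hinterlands that touch a location are its \emph{sides}.

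An \emph{entrant} is a fictitious additional player. At an interior point $z$ of a gap $[a,b]$, he attracts exactly $[\frac{a+z}2,\frac{z+b}2]$. We put
\[
W(a,b)=\max_{z\in[a,b]}\ \mu\Big[\frac{a+z}2,\frac{z+b}2\Big].
\]
Each half has mass at most $W(a,b)$. Similarly, when a single player between two gaps moves by $2h$ into one of them, his cell is translated by $h$.

\section{The threshold for $\eps$-equilibrium in $\HH(n,G,f)$}\label{se:result}

\begin{definition}
A profile $\boldsymbol x$ is an \emph{$\eps$-equilibrium} if $p_i(y,\boldsymbol x_{-i})\le(1+\eps)p_i(\boldsymbol x)$ for every player $i$ and every $y\in G$. We denote by $\eps_n$ the infimum of the $\eps\ge0$ for which $\HH(n,G,f)$ has an $\eps$-equilibrium. We denote by $N^*(\eps)$ the least $N$ such that $\HH(n,G,f)$ has an $\eps$-equilibrium for all $n\ge N$.
\end{definition}

We use three conditions, of which the first two are those of \cite{fournier}.

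\medskip
\noindent\textbf{(C1)}: $f$ is $K$-Lipschitz on $G$.

\noindent\textbf{(C2)}: $0<m\le f\le M<\infty$.

\noindent\textbf{(C3)}: $f$ is $C^1$ on each closed edge that ends at a leaf.
\medskip

Under (C1) and (C2), define almost everywhere on each oriented edge
\[
\kappa=f'/f^2,\qquad\text{and let}\qquad \ks=\esssup_G|\kappa|\le K/m^2 .
\]
Reversing the orientation changes the sign of $\kappa$, and $\ks>0$ unless $f$ is constant. Since $\log f(y)-\log f(x)=\int_x^y\kappa\,d\mu$, the mass of a translated interval is
\begin{equation}\label{eq:shift}
\mu(I+h)=\int_I\exp\Big(\int_x^{x+h}\kappa\,d\mu\Big)\,d\mu(x).
\end{equation}

\begin{definition}\label{def:c}
Let $f$ be non-constant and let $s\ge\ks/2$. For a leaf $v$, orient its edge $[0,\lambda]$ so that $v=\lambda$, and put
\[
B_v(s)=\Big\{x\in[0,\lambda):\ \essinf_{[x,\lambda]}\kappa>s\Big\}.
\]
Let $B(s)$ be the union of these intervals over all leaves, and
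\[
\Phi(s)=s\,\mu(B(s))+\frac12\int_{G\setminus B(s)}\max\{s,|\kappa|\}\,d\mu .
\]
Let $P(s)$ be the set of edges $e$ that go from a vertex of degree at least $3$ to a leaf and satisfy $\essinf_e\kappa>s$ in that orientation. For such an edge put $\Delta_e(s)=\int_e(s-\kappa/2)\,d\mu$. We call $s$ \emph{admissible} if there are a real number $t$ and odd integers $q_e$ such that
\begin{equation}\label{eq:adm}
0\le t\,\mu(e)-q_e\le\Delta_e(s)\qquad\text{for all }e\in P(s).
\end{equation}
Finally, let $s_0$ be the infimum of the admissible numbers, and
\[
c(G,f)=\inf_{s\ge s_0}\Phi(s).
\]
\end{definition}

When $s$ grows, $P(s)$ shrinks and $\Delta_e(s)$ grows, so every $s>s_0$ is admissible. The sets $P(\ks)$ and $B(\ks)$ are empty, so $s_0\le\ks$ and $\Phi(\ks)=\ks L/2$. Moreover $\Phi(s)\ge sL/2$. Hence
\begin{equation}\label{eq:sandwich}
\frac{\ks L}4\le c(G,f)\le\frac{\ks L}2 .
\end{equation}

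\begin{theorem}[The threshold for $\eps$-equilibrium]\label{thm:main}
Let $G$ be any network, and let $f$ be a non-constant density satisfying \textup{(C1)} and \textup{(C2)}.
\begin{enumerate}
\item[(a)] We have $\liminf_{n\to\infty}n\eps_n\ge c(G,f)$ and $\liminf_{\eps\to0}\eps N^*(\eps)\ge c(G,f)$.
\item[(b)] For $0<\eps\le1$, the game $\HH(n,G,f)$ has an $\eps$-equilibrium whenever
\[
n\ \ge\ 4\card(E)+\frac L2\max\Big\{\ks\Big(\frac1\eps+6\Big),\ \frac{36}{\min_e\mu(e)}\Big\}.
\]
\item[(c)] If $f$ also satisfies \textup{(C3)}, then
\[
\lim_{n\to\infty}n\,\eps_n=\lim_{\eps\to0}\eps\,N^*(\eps)=c(G,f).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
If $P(\ks/2)$ has at most one element, then $s_0=\ks/2$. If $B(\ks/2)$ is empty, then $s_0=\ks/2$, $\Phi$ is non-decreasing, and $c(G,f)$ is given by \eqref{eq:leafless}. For constant $f$, one has $\eps_n=0$ for all large $n$ by \cite[Theorem 3.1]{fs}.
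\end{remark}

\begin{remark}
Under (C1) and (C2) alone, parts (a) and (b), together with \eqref{eq:sandwich}, determine $N^*(\eps)$ asymptotically within a factor $2$. We do not claim that the limits exist without (C3). For comparison, the bound of \cite[Theorem 2]{fournier} has leading term $(30M/m+18)\Lambda K/(m\eps)$, where $\Lambda$ is the total length of $G$.\footnote{The total length is the quantity used in the proof in \cite{fournier}; the statement there has the total mass in its place.} The leading term in (b) is at most $M\Lambda K/(2m^2\eps)$, which is more than $60$ times smaller.
\end{remark}

The construction behind (b) also gives existence for rougher densities.

\begin{proposition}\label{prop:rough}
Suppose that $f$ satisfies \textup{(C2)} and has one-sided limits at every point of every closed edge. Then $N^*(\eps)$ is finite for every $\eps>0$.
\end{proposition}

\begin{proof}[Sketch of the proof of Theorem \ref{thm:main}]
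The full proof occupies section \ref{se:proof}. Let $\theta$ be the smallest payoff in an $\eps$-equilibrium. The variable $s$ of Definition \ref{def:c} stands for $\eps/\theta$.

A single player whose uphill gap has mass $g$ can gain a fraction of about $|\kappa|g/2$, and no gap has mass much above $2\theta$. So there are at least about $\max\{s,|\kappa|\}/(2\eps)$ players per unit of mass. Both gaps of a pair have mass close to $2\theta$. Where $|\kappa|>s$, the downhill neighbor of a pair must therefore be a pair too. Each leaf forces a pair, or two very close players, and this propagates through $B(s)$, which holds $s/\eps$ players per unit of mass. Altogether $n\eps$ is at least about $\Phi(s)$. An edge filled with pairs has mass close to an odd multiple of $\theta$, which leads to \eqref{eq:adm} with $t\approx1/\theta$.

Subsection \ref{sub:local} collects the local tools, and subsection \ref{sub:lower} turns this outline into a proof of (a). Subsection \ref{sub:explicit} proves (b). Subsection \ref{sub:sharp} proves (c) by building, for every large $n$, a profile that nearly saturates all the constraints above.
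\end{proof}

\section{A few examples and counterexamples}\label{se:examples}

We first measure the failure of exact equilibrium for the affine densities of \cite[Proposition 5]{fournier}.

\begin{proposition}
Let $G=[0,1]$ and $f(x)=1+ax$ with $a>0$. Then
\[
\lim_{n\to\infty} n\eps_n=
\begin{cases}
\frac12\log(1+a)&\text{if }a\le\sqrt2-1,\\[2pt]
\frac14\log2+\frac18\big((1+a)^2-2\big)&\text{if }a\ge\sqrt2-1.
\end{cases}
\]
\end{proposition}

\begin{proof}
Here $\kappa=a/f^2$ decreases from $\ks=a$ to $b=a/(1+a)^2$, and $s_0=a/2$. If $a/2\le s<b$, then $B(s)$ has full mass and $\Phi(s)=sL\ge\Phi(\ks)$. For $s\ge\max\{a/2,b\}$, the set $B(s)$ is empty and $\Phi$ is non-decreasing. Thus $c(G,f)=\Phi(\max\{a/2,b\})$. If $b\ge a/2$, this equals $\frac12\int\kappa\,d\mu=\frac12\log(1+a)$. Otherwise, split the integral at the point where $f=\sqrt2$.
\end{proof}

The next example shows that condition \eqref{eq:adm} cannot be removed from the formula.

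\begin{proposition}
Let $G$ be a star with three edges, parametrized from the center. Let $f(x)=1/(1-x)$ on the first two, with lengths chosen so that their masses are $a$ and $b$. Let $f=1$ on the third, of length $1$. Put $D=\inf|q_1/a-q_2/b|$, over odd integers $q_1,q_2$. Then
\[
c(G,f)=\min\Big\{\Big(\frac12+D\Big)\Big(a+b+\frac12\Big),\ \frac{a+b+1}2\Big\}.
\]
In particular, for $a=1$ the constant equals $2$ when $b=2$, but tends to $7/4$ when $b\to2$ through irrational values.
\end{proposition}

\begin{proof}
We have $\kappa=1$ on the first two edges and $\kappa=0$ on the third. Hence $\Phi(s)=s(a+b+\frac12)$ for $\frac12\le s<1$, and $\Phi(s)=s(a+b+1)/2$ for $s\ge1$. A number $s\in[\frac12,1)$ is admissible exactly when $|q_1/a-q_2/b|\le s-\frac12$ for some odd $q_1,q_2$. So $s_0=\min\{1,\frac12+D\}$, and the formula follows. For $(a,b)=(1,2)$ we have $D=\frac12$. If $a/b$ is irrational, then $\frac2a\mathbb Z+\frac2b\mathbb Z$ is dense in $\mathbb R$ and $D=0$.
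\end{proof}

Taking $a=b\to0$ shows that the constant $1/4$ in \eqref{eq:sandwich} is optimal. If $|\kappa|$ is constant on $G$, then $\Phi\ge\ks L/2$, so the constant $1/2$ in \eqref{eq:sandwich} and in the leading term of Theorem \ref{thm:main}(b) is optimal too.

Finally, existence itself may fail if the density vanishes at one point, or lacks a limit at one point.

\begin{proposition}
Let $G=[0,1]$. If $f(x)=2x$, or if $f(x)=2+\sin(\log x)$, then $\liminf_n\eps_n>0$.
\end{proposition}

\begin{proof}
We use the elementary Lemma \ref{le:entry} below, which holds for any density. Consider an $\eps$-equilibrium with $\eps<1/2$ and smallest payoff $\theta$. Let $J$ be an interval of mass at least $13\theta$ on which $f$ is positive and $C^1$, $\kappa\ge k>0$ and $\max f\le2\min f$. We claim that $\eps\ge k\theta/8$.

Gaps and hinterlands have mass less than $3\theta$, so $J$ contains four consecutive locations $y_0<\dots<y_3$. Suppose that $y_i$ is a pair for some $i\in\{1,2\}$, and let $l,r$ be the masses of the left and right halves of $[y_i,y_{i+1}]$. Then $l\ge(1-\eps)\theta$ and $r\le(1+\eps)\theta$. Since $f$ increases on $J$, \eqref{eq:shift} gives $r\ge l(1+kl)$. Hence $2\eps\ge k(1-\eps)^2\theta\ge k\theta/4$.

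Otherwise the players at $y_1$ and $y_2$ are single. The payoff at $y_2$ is at least $\theta$, so for some $i\in\{1,2\}$ a half of $[y_i,y_{i+1}]$ has mass at least $\theta/2$. Every subinterval of $J$ of the same length as this half has mass at least $\theta/4$. Letting the player at $y_i$ approach $y_{i+1}$, we get $\eps\ge k\theta/4$ from \eqref{eq:shift}. This proves the claim.

As $\theta\le L/n$, the following intervals lie in $[0,1]$ for large $n$. For $f=2x$, take $J=[\sqrt{13\theta},\sqrt{26\theta}]$ and $k=1/(52\theta)$. For $f=2+\sin(\log x)$, choose $x_0\in[7\theta,7e^{2\pi}\theta]$ with $\log x_0\in2\pi\mathbb Z$, and take $J=[x_0,2x_0]$ and $k=1/(24x_0)$. In both cases $k\theta$ is bounded below by a positive constant.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{se:proof}

Throughout this section, $T=(1+\eps)\theta$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$, with $G$, $f$ and the auxiliary constants fixed. They are uniform over the players and gaps under consideration. We write $k^\pm=\max\{\pm k,0\}$.

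\subsection{Local conditions for $\eps$-equilibrium}\label{sub:local}

\begin{lemma}\label{le:entry}
For any density, consider an $\eps$-equilibrium with $\eps<1/2$ and smallest payoff $\theta$.
\begin{enumerate}
\item[(i)] An entrant gets at most $T$ at any point, every payoff is at most $2T$, and $\frac L{3n}\le\theta\le\frac Ln$.
\item[(ii)] Every half of a gap and every hinterland has mass at most $T$.
\item[(iii)] If a location has several players and its cell consists of two sides, then it is a pair and both sides have mass at least $(1-\eps)\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By playing a point $z$, the poorest player gets at least what an entrant would get at $z$. This gives the first claim. An entrant who joins a player with payoff $p$ gets at least $p/2$, and the payoffs sum to $L$, so (i) follows. For (ii), let the entrant approach a location from the side in question. In (iii), the cell has mass at least $2\theta$ and at most $2T<3\theta$, and each side has mass at least $2\theta-T$.
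\end{proof}

The next lemma is a sufficient condition. It allows vertices of degree $2$.

\begin{lemma}\label{le:verify}
Let $\theta,\eps>0$. Consider a profile in which the occupied vertices are exactly those that are not leaves, each edge has at least two interior locations, and the location nearest to each leaf is a pair. It is an $\eps$-equilibrium if the following conditions hold.
\begin{enumerate}
\item[(V1)] Every payoff is at least $\theta$.
\item[(V2)] Every gap $[a,b]$ has $W(a,b)\le T$, and every hinterland has mass at most $T$.
\item[(V3)] At a vertex $u$ of degree $d\ge3$ with $n_u$ players, any $d-1$ sides have total mass at most $n_uT$.
\item[(V4)] No single player multiplies his payoff by more than $1+\eps$ by moving to the interior of a gap adjacent to him.
\end{enumerate}
\end{lemma}

\begin{proof}
The gaps and hinterlands cover $G$, and each cell is the union of the sides of its location. By (V2), the inequality in (V3) also holds at locations of degree $2$. Consider a player at $y$ with payoff $p$, so that $T\le(1+\eps)p$. A move to an unoccupied point is either covered by (V4) or yields at most $T$ by (V2).

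Suppose that he joins another location $y'$, which has $n'$ players. If he is not single, or if no gap joins $y$ to $y'$, the cell of $y'$ is unchanged. Its mass is at most $(n'+1)T$, so he gets at most $T$.

Otherwise exactly one gap joins $y$ to $y'$. After the move, $y'$ keeps its other sides, of total mass at most $n'T$, and receives some mass $w$ from the gaps that were adjacent to $y$. The consumers counted in $w$ reach $y'$ through the gap between $y$ and $y'$. Had the player stopped at a point $z$ of this gap, he would have attracted all of them, except possibly those between $z$ and $y'$. Letting $z\to y'$ in (V4) gives $w\le(1+\eps)p$. So he gets at most $(n'T+w)/(n'+1)\le(1+\eps)p$.
\end{proof}

\begin{lemma}\label{le:shift}
Assume \textup{(C1)} and \textup{(C2)}, and let $J$ be an interval of mass $O(\theta)$. The masses of two subintervals of $J$ of equal length have ratio $1+O(\theta)$. Moreover, let $I$ and $I+h$ be non-degenerate subintervals of $J$, with $h\ge0$, and let $\rho$ be the mass of any subinterval of $J$ of length $h$. Then, for $|k|\le\ks$,
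\[
-\int_J(k-\kappa)^+d\mu-O(\theta^2)\ \le\ \frac{\mu(I+h)}{\mu(I)}-1-k\rho\ \le\ \int_J(\kappa-k)^+d\mu+O(\theta^2).
\]
\end{lemma}

\begin{proof}
The oscillation of $\log f$ on $J$ is at most $\ks\mu(J)$, which gives the first claim. The exponent in \eqref{eq:shift} is $O(\theta)$ and equals $k\mu[x,x+h]+\int_x^{x+h}(\kappa-k)\,d\mu$, where $\mu[x,x+h]=\rho+O(\theta^2)$. It remains to expand the exponential.
\end{proof}

\subsection{The lower bound}\label{sub:lower}

In this subsection $f$ is non-constant and satisfies (C1) and (C2).

\begin{proposition}\label{prop:lower}
$\liminf_n n\eps_n\ge c(G,f)$.
\end{proposition}

We may suppose that the lower limit, say $c'$, is finite. Take a sequence of $\eps$-equilibria with $n\to\infty$ and $n\eps\to c'$, and let $\theta$ be their smallest payoffs. By Lemma \ref{le:entry}(i), $\theta$ is of order $1/n$. Along a subsequence we therefore have, for some $s\ge0$,
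\begin{equation}\label{eq:s}
\eps=s\theta+o(\theta),\qquad sn\theta\to c'.
\end{equation}
All statements below concern large $n$ in this subsequence. An entrant at the midpoint of an interval free of locations attracts at least its middle half. Such an interval thus has length at most $2T/m=O(\theta)$. We need four lemmas.

\begin{lemma}\label{le:chain}
Let $[0,\lambda]$ be an edge with a leaf at $\lambda$. Suppose that $\kappa\ge b>s$ almost everywhere on $[x,\lambda]$, for some fixed $x\in[0,\lambda)$. Let $y_1<\dots<y_j$ be the locations in $(x,\lambda]$. Then there is $j'\in\{j-1,j\}$ such that $y_2,\dots,y_{j'-1}$ are pairs, and such that $[y_{j'},\lambda]$ and all halves of the gaps between $y_1$ and $y_{j'}$ have mass $\theta+O(\theta^2)$.
\end{lemma}

\begin{proof}
If $y_j$ has several players, take $j'=j$ and apply Lemma \ref{le:entry}(iii). If the player at $y_j$ is single, take $j'=j-1$. By approaching $y_{j-1}$, this player adds to his cell, in the limit, the left half of $[y_{j-1},y_j]$. That half thus has mass at most $2\eps T$, and the whole gap has mass $O(\theta^2)$. The payoffs at $y_{j-1}$ and $y_j$ are at least $\theta$, and every side has mass at most $T$. So in both cases $[y_{j'},\lambda]$ and the left side of $y_{j'}$ have mass $\theta+O(\theta^2)$.

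Now let $2\le i<j'$, and suppose that the left side of $y_{i+1}$ has mass $\theta+O(\theta^2)$. By Lemma \ref{le:shift} with $k=b$, a single player at $y_i$ would gain a fraction at least $b\theta-O(\theta^2)>\eps$ by approaching $y_{i+1}$. Hence $y_i$ is a pair, and its two sides have mass in $[(1-\eps)\theta,T]$. This last bound does not depend on the previous step, so we conclude by downward induction, with no accumulation of errors. The right side of $y_1$ is handled by the first claim of Lemma \ref{le:shift}.
\end{proof}

\begin{lemma}\label{le:count}
We have $s\ge\ks/2$ and $c'\ge\Phi(s)$.
\end{lemma}

\begin{proof}
Fix $R\ge5$ and a Lebesgue point $x$ of $\kappa$ in the interior of an edge. Orient the edge so that $k=\kappa(x)\ge0$. Let $J$ be the set of points within mass distance $R\theta$ of $x$, so that $\int_J|\kappa-k|\,d\mu=o(\theta)$. The interval $J$ is covered by gaps, each of mass at most $2T$. Its locations $y_0<\dots<y_j$ therefore satisfy $j\ge3$ and
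\begin{equation}\label{eq:cover}
\mu[y_1,y_j]\ge2R\theta-6T.
\end{equation}
For $0<i<j$, let $l_i,r_i$ be the masses of the left and right halves of $[y_i,y_{i+1}]$, so that $r_i=l_i+O(\theta^2)$. If the player at $y_i$ is single, he can approach $y_{i+1}$, and Lemma \ref{le:shift} gives
\begin{equation}\label{eq:single}
k\,l_i\le s\theta+o(\theta).
\end{equation}
If $y_i$ is a pair, then $l_i\ge(1-\eps)\theta$, and the same lemma gives
\[
(1+\eps)\theta\ \ge\ r_i\ \ge\ (1-\eps)\,\theta\,\big(1+k\theta+o(\theta)\big),
\]
that is, $k\le2s+o(1)$.

Suppose that $k>2s$. Then the players at $y_1$ and $y_2$ are single. By \eqref{eq:single}, the payoff at $y_2$ is $r_1+l_2\le2s\theta/k+o(\theta)<\theta$, which is impossible. So $|\kappa|\le2s$ almost everywhere. In particular $s>0$.

Next we count players. For $0<i<j$, the mass of $[y_i,y_{i+1}]$ divided by the number of players at $y_i$ is at most
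\[
\theta\Big(\frac{2s}{\max\{s,k\}}+o(1)\Big).
\]
For a single player this follows from the bound $2T$ if $k\le s$, and from \eqref{eq:single} if $k>s$. For a pair it follows from the bound $2T$ and from $k\le2s$. If $x$ is interior to $B(s)$, all locations in $J$ are pairs by Lemma \ref{le:chain}, and the ratio is at most $T$.

For any interior point $x$ of an edge, let $N_n(x)$ be the number of players in that open edge within mass distance $R\theta$ of $x$. Let $\varphi=s$ on $B(s)$ and $\varphi=\frac12\max\{s,|\kappa|\}$ elsewhere. The preceding bounds and \eqref{eq:cover} give, for almost every $x$,
\[
\liminf_n\frac{sN_n(x)}{2R}\ge\Big(1-\frac3R\Big)\varphi(x).
\]
On the other hand $\int N_n\,d\mu\le2R\theta n$. By Fatou's lemma and \eqref{eq:s}, $c'\ge(1-3/R)\Phi(s)$. Let $R\to\infty$.
\end{proof}

\begin{lemma}\label{le:vertex}
Every vertex $u$ of degree $d\ge3$ is at distance $O(\theta^2)$ from a location.
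\end{lemma}

\begin{proof}
Suppose that $u$ is unoccupied. Let $a_1\le\dots\le a_d$ be the distances from $u$ to the first location on each of its branches, and let $y$ be the first location on branch $1$. All points involved below are within $O(\theta)$ of $u$, where $f=f(u)+O(\theta)$. Let $D$ be the mass that $y$ attracts from the direction of $u$, and $D'\le T$ the mass of its outer side. Let $A\le T$ be the payoff of an entrant at $u$. Then
\[
D\le f(u)\Big(a_1+\sum_{i\ge2}\frac{a_i-a_1}2\Big)+O(\theta^2),\qquad
A=f(u)\sum_{i\ge1}\frac{a_i}2+O(\theta^2),
\]
and so $A-D\ge\frac12f(u)(d-2)a_1-O(\theta^2)$. If the player at $y$ is single, he gets $A+D'+O(\theta^2)$ by moving to $u$, whence $A-D\le2\eps T+O(\theta^2)$. If not, $D\ge2\theta-T$, whence $A-D\le2\eps\theta$. In both cases $a_1=O(\theta^2)$.
\end{proof}

\begin{lemma}\label{le:arith}
We have $s\ge s_0$.
\end{lemma}

\begin{proof}
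Let $e=[0,\lambda]\in P(s)$, and apply Lemma \ref{le:chain} with $x=0$. Let $a$ be the distance from the vertex $0$ to the nearest location, so that $a=O(\theta^2)$ by Lemma \ref{le:vertex}.

If $y_1=a$, let $\mathcal J$ be the family of gaps between $y_1$ and $y_{j'}$. If $y_1>a$, add $[0,y_1]$ to this family. In the second case, the player or players at $y_1$, and an entrant in $(a,y_1)$, attract the same consumers as if they had a left neighbor at $-a$. In particular the left part $[\frac{y_1-a}2,y_1]$ of the cell of $y_1$ has mass at most $T$, and the induction step of Lemma \ref{le:chain} applies to $y_1$ as well. So $y_1$ is a pair, and both halves of $[0,y_1]$ have mass $\theta+O(\theta^2)$.

In both cases, the left and right halves of each $J\in\mathcal J$ have masses $l_J,r_J=\theta+O(\theta^2)$, with $r_J\le T$. Consecutive members of $\mathcal J$ meet at pairs, and
\begin{equation}\label{eq:total}
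\mu(e)=\sum_{J\in\mathcal J}(l_J+r_J)+\theta+O(\theta^2).
\end{equation}
Put $q_e=2\card(\mathcal J)+1$. Then $q_e\theta=\mu(e)+O(\theta)$. The cell of each pair has mass at least $2\theta$, so grouping the halves around the pairs in \eqref{eq:total} gives $\mu(e)\ge q_e\theta-O(\theta^2)$. On the other hand $l_J+r_J\le2T-(r_J-l_J)$. By Lemma \ref{le:sum} in the Annex,
\[
\mu(e)\le q_eT-\frac\theta2\int_e\kappa\,d\mu+o(\theta).
\]
Since $q_e\eps\to s\mu(e)$, we obtain
\[
-o(1)\le\frac{\mu(e)}\theta-q_e\le\Delta_e(s)+o(1)\qquad\text{for all }e\in P(s).
\]
Let $\eta>0$. We have $P(s+2\eta)\subset P(s)$ and $\Delta_e(s+2\eta)=\Delta_e(s)+2\eta\mu(e)$. Hence, for large $n$, the choice $t=1/\theta+\eta$ shows that $s+2\eta$ is admissible. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower} and Theorem \ref{thm:main}(a)]
Lemmas \ref{le:count} and \ref{le:arith} give $c'\ge\Phi(s)\ge c(G,f)$. Now let $0<c''<c(G,f)$ and $n=\lfloor c''/\eps\rfloor$. For small $\eps$ we have $\eps_n>c''/n\ge\eps$, so $N^*(\eps)>n$.
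\end{proof}

\subsection{An $\eps$-equilibrium with an explicit number of players}\label{sub:explicit}

In this subsection vertices of degree $2$ are allowed.

\begin{proposition}\label{prop:explicit}
Assume \textup{(C2)}. Let $0<\eps\le1$, $n>4\card(E)$ and $\theta=L/(2n-8\card(E))$. Suppose that $\mu(e)\ge36\theta$ for every edge $e$, and that the following holds.
\begin{enumerate}
\item[(A)] Let $I$ and $I'=I\pm h$ be intersecting closed subintervals of an edge $[0,\lambda_e]$. If $\mu(I\cup I')\le6\theta$, and $I\cup I'$ contains an interval of length $h$ and mass at most $\theta$, then $\mu(I')\le(1+\eps)\mu(I)$.
\end{enumerate}
Then $\HH(n,G,f)$ has an $\eps$-equilibrium.
\end{proposition}

\begin{proof}
Take an interval $I$ of mass at most $\theta$, and slide a copy $I'$ of it along the edge by at most its length. As long as $\mu(I\cup I')\le6\theta$, condition (A) gives $\mu(I\cup I')\le3\theta$. By continuity the latter bound always holds. Call a gap \emph{light} if one of its halves has mass at most $\theta$. We have shown that a light gap has mass at most $3\theta$ and satisfies $W\le T$. By (A) again, the masses of its halves differ by a factor at most $1+\eps\le2$.

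\emph{The profile.} Put $\deg(u)$ players at each vertex $u$ that is not a leaf, and a pair at mass distance $\theta$ from each leaf. From each of these locations, in each direction other than a hinterland, lay a gap whose near half has mass $\theta$, and put a single player at its far end. This gap fits in the edge by the sliding argument, and its mass lies in $[3\theta/2,3\theta]$. On an edge $e$ with $\ell\in\{0,1,2\}$ leaves, there remains an interval $Q_e$ between two single players, with
\[
\mu(e)-(6+\ell)\theta\le\mu(Q_e)\le\mu(e)-(3+\ell)\theta .
\]
Choose an integer $j_e$ between $\mu(Q_e)/(2\theta)$ and $2\mu(Q_e)/(3\theta)$. Cut $Q_e$ by single players into $j_e$ gaps of equal mass. This mass lies in $[3\theta/2,2\theta]$.

\emph{The number of players.} Attribute to $e$ one player for each of its ends that is not a leaf. Then $e$ has $j_e+3+\ell$ players. For $j_e=\lceil\mu(Q_e)/(2\theta)\rceil$, this is less than $\mu(e)/(2\theta)+4$. For $j_e=\lfloor2\mu(Q_e)/(3\theta)\rfloor$, it is more than $2\mu(e)/(3\theta)-2\ge\mu(e)/(2\theta)+4$. So the possible totals form an interval of integers that contains $L/(2\theta)+4\card(E)=n$.

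\emph{Verification.} All gaps are light, which gives (V2). Players who are not single have all their sides of mass $\theta$ and receive exactly $\theta$. All halves have mass at least $\theta/2$. This gives (V1) and (V3). If a single player moves by $2h$ into an adjacent gap, his cell $I$ becomes $I'=I\pm h$, which meets $I$. The union $I\cup I'$ lies in two gaps, so its mass is at most $6\theta$. It contains a piece of length $h$ of each half of the gap he enters, and one of these pieces has mass at most $\theta$. So (A) gives (V4), and Lemma \ref{le:verify} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
The bound on $n$ says that $\mu(e)\ge36\theta$ for all $e$, and that $\ks\theta\le\eps/(1+6\eps)$. In the situation of (A), the values of $f$ on $I\cup I'$ differ by a factor at most $e^{6\ks\theta}$, so $hf\le\theta e^{6\ks\theta}$ there. The function $1/f$ is $\ks$-Lipschitz along the edge. Hence, for $x\in I$,
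\[
\frac{f(x\pm h)}{f(x)}-1\le\ks h\,f(x\pm h)\le\ks\theta\, e^{6\ks\theta}\le\frac{\ks\theta}{1-6\ks\theta}\le\eps .
\]
Thus (A) holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rough}]
We may take $\eps\le1$. By compactness, we can add finitely many vertices of degree $2$ so that $\sup f\le(1+\eps)\inf f$ on each open edge. Then (A) holds for every $\theta$, and Proposition \ref{prop:explicit} applies for all large $n$.
\end{proof}

\subsection{The asymptotically optimal $\eps$-equilibrium}\label{sub:sharp}

In this subsection $f$ is non-constant and satisfies (C1), (C2) and (C3).

\begin{proposition}\label{prop:upper}
For every $\sigma\ge s_0$, we have $\limsup_n n\eps_n\le\Phi(\sigma)$.
\end{proposition}

If $\mu(B(\sigma))=L$, then $\Phi(\sigma)=\sigma L\ge\Phi(\ks)$ and we replace $\sigma$ by $\ks$. So we assume that $\mu(B(\sigma))<L$.

\subsubsection{Choice of the parameters}

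Fix $s>\sigma$, close enough to $\sigma$ that $P(s)=P(\sigma)$, and call this set $P$. Note that $s>\ks/2$. Fix $\eta>0$ so small that $\eta\deg(u)<1/2$ for every vertex $u$, and
\begin{equation}\label{eq:eta}
2(1-2\eta)s\ge(1+4\eta)\max\{s,\ks\}.
\end{equation}
In particular $\eta\le1/8$ and $(\frac12+\eta)\ks<s$. We shall build an $\eps$-equilibrium with $\eps=s\theta$, so that $T=\theta+s\theta^2$.

Let $v=\lambda$ be a leaf whose edge $[0,\lambda]$ is not in $P$. Let $x_v$ be the left end of $B_v(\sigma)$, with $x_v=\lambda$ if this set is empty. Then $\kappa(x_v)\le\sigma$. Indeed, if $x_v>0$ this follows from the continuity of $\kappa$. If $x_v=0$, then $0$ is not a leaf because $\mu(B(\sigma))<L$, and $\kappa(0)>\sigma$ would put the edge in $P$. We can therefore choose an interior point $z_v$ of the edge, as close to $x_v$ as we wish, with
\begin{equation}\label{eq:z}
\kappa(z_v)<s.
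\end{equation}
Let $Z$ be the union of the intervals $[z_v,\lambda]$ and of the edges of $P$. We choose the $z_v$ so that the symmetric difference of $Z$ and $B(\sigma)$ has mass at most $\eta$. If $G$ is a segment, we also make the two intervals disjoint. This is possible because the two sets $B_v(\sigma)$ are disjoint and have total mass less than $L$. Thus $\mu(e\setminus Z)>0$ for each $e\notin P$, and there is at least one such edge.

The number $\sigma'=(\sigma+s)/2$ is admissible, and $P(\sigma')=P$. Adding $(s-\sigma')/2$ to the corresponding $t$ in \eqref{eq:adm} puts every $t\mu(e)-q_e$, $e\in P$, in the open interval $(0,\Delta_e(s))$. By Lemma \ref{le:bohr} in the Annex, there are therefore constants $\delta\in(0,1/3)$ and $H_0$ such that every real interval of length $H_0$ contains a number $t$ for which, with suitable odd integers $q_e$,
\begin{equation}\label{eq:good}
2\delta\,\Delta_e(s)\le t\mu(e)-q_e\le(1-\delta)\,\Delta_e(s)\qquad\text{for all }e\in P.
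\end{equation}
We call $\theta$ \emph{good} if $t=1/\theta$ has this property. From now on $\theta$ is good and small.

\subsubsection{Description of the profile}

\emph{1/ Chains of pairs on $Z$.} Consider an edge $[0,\lambda]$ with a leaf at $\lambda$. For the purpose of the construction, extend $f$ a little to the left of $0$ as a positive $C^1$ function with constant $\kappa$. For $\tau\in[\delta,1]$ put
\[
w_\tau=\frac{|\kappa|}2+\tau\Big(s-\frac{|\kappa|}2\Big)\le s .
\]
Define $y_0>y_1>\cdots$ by $\mu[y_0,\lambda]=T$ and
\begin{equation}\label{eq:rec}
W(y_{i+1},y_i)=\theta+\theta^2w_\tau(y_i)\le T .
\end{equation}
This is possible because $W(a,b)$ is continuous and lies between $\mu[a,b]/2$ and $\mu[a,b]$.

Let $l_i,r_i$ be the masses of the left and right halves of $[y_{i+1},y_i]$. They are $\theta+O(\theta^2)$. Lemma \ref{le:shift} with $k=\kappa(y_i)$, together with the uniform continuity of $\kappa$, gives $W(y_{i+1},y_i)=l_i+k^+\theta^2+o(\theta^2)$ and $r_i=l_i+k\theta^2+o(\theta^2)$. So, uniformly in $i$ and $\tau$,
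\[
l_i=\theta+\theta^2(w_\tau-\kappa^+)(y_i)+o(\theta^2),\qquad
r_i=\theta+\theta^2(w_\tau-\kappa^-)(y_i)+o(\theta^2).
\]
Therefore the mass $l_i+r_i$ of the gap, and for $i\ge1$ the mass $r_i+l_{i-1}$ of the cell of $y_i$, are both equal to
\begin{equation}\label{eq:cell}
2\theta+\tau\theta^2\big(2s-|\kappa(y_i)|\big)+o(\theta^2).
\end{equation}
This exceeds $2\theta$, because $\tau(2s-|\kappa|)\ge\delta(2s-\ks)>0$. The cell of $y_0$ has mass $r_0+T\ge r_0+l_0>2\theta$.

If the edge is not in $P$, take $\tau=1$ and stop at the first $y_j\le z_v$. Put pairs at $y_0,\dots,y_{j-1}$ and a single player at $y_j$.

If the edge $e$ is in $P$, take $j=(q_e-1)/2$, with $q_e$ as in \eqref{eq:good}. By \eqref{eq:cell}, the first $j$ steps stay within the extended edge and $\mu[y_j,\lambda]=\mu(e)+O(\theta)$. Summing \eqref{eq:cell} over the gaps produces a Riemann sum, and gives more precisely
\[
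\mu[y_j,\lambda]=\theta\big(q_e+\tau\Delta_e(s)+o(1)\big).
\]
By \eqref{eq:good}, this is less than $\mu(e)$ for $\tau=\delta$ and more than $\mu(e)$ for $\tau=1$. Here $f$ is increasing, so $W$ is the mass of the right half, and \eqref{eq:rec} determines $y_j$ as a continuous function of $\tau$. Choose $\tau$ so that $y_j=0$, and put pairs at $y_0,\dots,y_{j-1}$.

\medskip
\emph{2/ The vertices.} Let $u$ be a vertex of degree $d\ge2$. Call a branch at $u$ \emph{free} if its edge is not in $P$, and let $d'$ be the number of free branches. We have $d'\ge1$, since otherwise $G$ would be a star with all its edges in $P$. Put
\[
n_u=d-d'+\lfloor d'/2\rfloor\ge1
\]
players at $u$. Let $\alpha=\frac12+\eta$ if $d'$ is even, and $\alpha=\frac12-\eta$ if $d'$ is odd. On each free branch, put a single player at distance $2\alpha\theta/f(u)$ from $u$. The resulting \emph{vertex gaps} have halves of mass $\alpha\theta+O(\theta^2)$. Since $\eta d'<1/2$,
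\begin{equation}\label{eq:alpha}
d'\alpha>\lfloor d'/2\rfloor,\qquad\text{and}\qquad(d'-1)\alpha<\lfloor d'/2\rfloor\ \text{ if }d'\ge2 .
\end{equation}

\medskip
\emph{3/ Single players elsewhere.} On each edge $e\notin P$ there remains an interval $Q_e$ between two single players. Its ends converge to those of $e\setminus Z$ as $\theta\to0$.

For $x\in e$, let $k_\theta(x)$ be the supremum of the averages $\mu(J)^{-1}\int_J|\kappa|\,d\mu$ over the closed intervals $J\subset e$ that have mass at least $\theta/4$ and all of whose points are at mass distance less than $6\theta$ from $x$. The function $k_\theta$ is lower semicontinuous and at most $\ks$, and it tends to $|\kappa|$ at every Lebesgue point. Define a measure $\nu$ by
\[
d\nu=\tfrac12\max\{s,k_\theta\}\,d\mu .
\]
Choose any integer $j_e$ such that
\begin{equation}\label{eq:je}
(1-2\eta)s\theta\le\nu(Q_e)/j_e\le(1-\eta)s\theta ,
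\end{equation}
and cut $Q_e$ by single players into $j_e$ \emph{middle gaps} of equal $\nu$-measure. By \eqref{eq:eta} and \eqref{eq:je}, the mass $g$ of any middle gap satisfies
\begin{equation}\label{eq:g}
(1+4\eta)\theta\le g\le2(1-\eta)\theta .
\end{equation}

\subsubsection{The profile is an $\eps$-equilibrium}

\begin{lemma}\label{le:iseq}
If $\theta$ is good and small enough, this profile is an $s\theta$-equilibrium for every choice of the $j_e$ in \eqref{eq:je}.
\end{lemma}

\begin{proof}
We check the four conditions of Lemma \ref{le:verify}.

(V1) The pairs of the chains were treated in \eqref{eq:cell}. The cell of a vertex $u$ has mass $(d-d'+d'\alpha)\theta+O(\theta^2)$, which exceeds $n_u\theta$ by \eqref{eq:alpha}. Every other player is single. He has one side in a middle gap, of mass at least $(\frac12+2\eta)\theta-O(\theta^2)$, and his other side has mass at least $(\frac12-\eta)\theta-O(\theta^2)$.

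(V2) For the chains and hinterlands, this holds by construction. For a vertex gap, $W=\alpha\theta+O(\theta^2)<T$. For a middle gap, $W=g/2+O(\theta^2)<T$ by \eqref{eq:g}.

(V3) The lightest side of $u$ lies on a free branch. So any $d-1$ sides have total mass at most $(d-d')T+(d'-1)(\alpha\theta+O(\theta^2))$. This equals $n_uT$ if $d'=1$, and it is smaller than $n_uT$ if $d'\ge2$, by \eqref{eq:alpha}.

(V4) A player at a vertex is single only if $d=d'\in\{2,3\}$. If $d=3$, his three gaps have the same length. By moving a distance $2h$ into one of them, he gains one interval of length $h$ and loses two. As $f$ is continuous and positive at $u$, he loses overall. Every other single player, including the one at the vertex of a circle, lies between two gaps. Suppose that he moves into a gap $J$ of length $2h_0$, and orient $J$ in the direction of the move. His cell is translated by some $h\in(0,h_0)$. There are three cases.

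If $J$ is a vertex gap, \eqref{eq:shift} bounds his relative gain by $\ks\alpha\theta+O(\theta^2)<s\theta$.

If $J$ belongs to a chain, he is within $O(\theta)$ of a point $z_v$ and moves towards $v$. By Lemma \ref{le:shift} and \eqref{eq:z}, his relative gain is at most $\kappa(z_v)^+\theta+o(\theta)<s\theta$.

Finally, let $J$ be a middle gap, of mass $g$. For $x$ in his cell, the interval $[x,x+h_0]$ lies in his two gaps, whose total mass is at most $4T<6\theta$. Its mass is $g/2+O(\theta^2)\ge\theta/4$. So it is one of the intervals in the definition of $k_\theta(z)$, for every $z\in J$. Hence
\[
\int_x^{x+h}\kappa\,d\mu\le\Big(\frac g2+O(\theta^2)\Big)\inf_Jk_\theta\le\nu(J)+O(\theta^2)\le(1-\eta)s\theta+O(\theta^2).
\]
By \eqref{eq:shift}, his relative gain is again less than $s\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
It remains to obtain exactly $n$ players. By \eqref{eq:cell}, the number of players in the profile is
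\[
\frac{\mu(Z)}\theta+O(1)+\sum_{e\notin P}j_e ,
\]
where the first two terms do not depend on the $j_e$. By dominated convergence,
\[
\nu(Q_e)\longrightarrow A_e:=\frac12\int_{e\setminus Z}\max\{s,|\kappa|\}\,d\mu>0 .
\]
Put $A=\sum_{e\notin P}A_e$ and
\[
c_1=s\mu(Z)+\frac A{1-\eta}\ <\ c_2=s\mu(Z)+\frac A{1-2\eta}.
\]
Each $j_e$ ranges over an interval of integers given by \eqref{eq:je}. So the possible numbers of players form an interval of integers whose ends are $(c_1+o(1))/(s\theta)$ and $(c_2+o(1))/(s\theta)$.

Fix $c_3\in(c_1,c_2)$. For each large $n$, choose a good $\theta$ with $|1/\theta-sn/c_3|\le H_0$. Then $n=c_3/(s\theta)+O(1)$ is a possible number of players. By Lemma \ref{le:iseq}, $n\eps_n\le ns\theta$, and $ns\theta\to c_3$. Thus $\limsup_n n\eps_n\le c_2$. Finally $c_2\to\Phi(\sigma)$ when first $\eta\to0$ and then $s\downarrow\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
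Propositions \ref{prop:lower} and \ref{prop:upper} give $n\eps_n\to c(G,f)$. Let $c''>c(G,f)$. If $\eps$ is small, every $n\ge c''/\eps$ satisfies $\eps_n<c''/n\le\eps$. Hence $N^*(\eps)\le\lceil c''/\eps\rceil$, and together with (a) this gives $\eps N^*(\eps)\to c(G,f)$.
\end{proof}

\section{Annex}

\begin{lemma}\label{le:sum}
Assume \textup{(C1)} and \textup{(C2)}. For each $\theta$, let $\mathcal J$ be a family of intervals of an oriented edge $e$ with disjoint interiors, covering $e$ up to a set of mass $O(\theta)$. Suppose that their left and right halves have masses $l_J,r_J=\theta+O(\theta^2)$. Then
\[
\sum_{J\in\mathcal J}(r_J-l_J)=\frac\theta2\int_e\kappa\,d\mu+o(\theta).
\]
\end{lemma}

\begin{proof}
Let $k_J$ be the $\mu$-average of $\kappa$ on $J$. Lemma \ref{le:shift} gives
\[
r_J-l_J=k_Jl_J^2+O\Big(\theta\int_J|\kappa-k_J|\,d\mu+\theta^3\Big),
\qquad\text{and}\qquad k_Jl_J^2=\frac\theta2\int_J\kappa\,d\mu+O(\theta^3).
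\]
There are $O(1/\theta)$ intervals, so it suffices to show that $\sum_J\int_J|\kappa-k_J|\,d\mu\to0$. This is clear if $\kappa$ is continuous. The general case follows by density, since replacing $\kappa$ by a function $\psi$ changes the sum by at most $2\int_e|\kappa-\psi|\,d\mu$.
\end{proof}

The last lemma is a classical fact from Bohr's theory of almost periodic functions.

\begin{lemma}\label{le:bohr}
Let $\omega_1,\dots,\omega_p\in\mathbb R$ and $\gamma>0$. There is $H_0$ such that every real interval of length $H_0$ contains a number $u$ for which each $u\omega_i$ is within $\gamma$ of an even integer.
\end{lemma}

\begin{proof}
The image of $u\mapsto(u\omega_i)_i$ in the torus $(\mathbb R/2\mathbb Z)^p$, with the maximum distance, is totally bounded. So it has a finite $\gamma$-net, formed by the images of some numbers $u_1,\dots,u_r$. Take $H_0>2\max_k|u_k|$. For any $t\in\mathbb R$, one of the numbers $t-u_k$ has the required property, and it lies in $(t-H_0/2,t+H_0/2)$.
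\end{proof}

\begin{thebibliography}{9}

\bibitem{bp} U. Bhaskar and S. Pyne. Nearly tight bounds on approximate equilibria in spatial competition on the line. \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 2025. arXiv:2405.04696.

\bibitem{eaton} B. C. Eaton and R. G. Lipsey. The principle of minimum differentiation reconsidered: some new developments in the theory of spatial competition. \emph{Review of Economic Studies} 42, 1975.

\bibitem{fournier} G. Fournier. General distribution of consumers in pure Hotelling games. \emph{International Journal of Game Theory} 48, 2019. Statement numbers and constants are quoted from the preprint arXiv:1602.04851.

\bibitem{fs} G. Fournier and M. Scarsini. Location games on networks: existence and efficiency of equilibria. \emph{Mathematics of Operations Research} 44, 2019. Statement numbers are quoted from arXiv:1601.07414.

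\bibitem{fhmt} R. Frongillo, M. Hsu, M. Monroe and A. Thilagar. Equilibria in large position-optimization games. arXiv:2602.15225, 2026.

\bibitem{hotelling} H. Hotelling. Stability in competition. \emph{Economic Journal} 39, 1929.

\bibitem{ns} M. N\'u\~nez and M. Scarsini. Competing over a finite number of locations. \emph{Economic Theory Bulletin} 4, 2016.

\bibitem{op} M. J. Osborne and C. Pitchik. The nature of equilibrium in a location model. \emph{International Economic Review} 27, 1986.

\bibitem{palvolgyi} D. P\'alv\"olgyi. Hotelling on graphs. Mimeo, 2011.

\end{thebibliography}

\end{document}
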